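Claude

*Autonomous unpublished manuscript*

*Research article*

# The minimax signal level for group feature screening under a sparse missing-at-random mechanism

**Abstract:** We consider screening $p$ fully observed and $q$ partially observed groups of categorical covariates, each with at most $N$ levels, against a response with $R$ balanced classes. The probability of observing a group is assumed to be bounded below, and to depend only on the response and on an unknown set of at most $m$ fully observed groups. We propose a two-stage method that, with high probability, retains every group whose Pearson chi-square index reaches a given signal level and discards every group whose index is below a fixed fraction of that level. Suppose that $m$ is fixed, that $R$, $N$, $\log p$ and $\log q$ behave as powers of the sample size $n$, and that $R\{N^m+\log(p+q)\}=o(n)$. Then the level required by the method is of order
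$$\frac Rn\Big\{\log(p+q)+\frac{N^m}{\log n}\Big\},$$
and we prove that no method can attain a smaller order. The variables that drive the missingness need not be marginally detectable, and their strata need not be balanced.

**Keywords:** group feature screening; sure screening property; chi-square statistic; missing data; minimax lower bound

**Mathematics Subject Classification:** 62H30, 62D10, 62C20

## 1. Introduction

In ultrahigh-dimensional classification, the number of covariates may be exponential in the sample size, and most of them must be removed before a classifier is fitted. Grouped categorical covariates make this harder, because a few variables already have many joint levels. Missing values add a second difficulty: correcting for them requires stratifying on other groups, which are unknown and whose strata may be almost empty. It is therefore useful to know how weak a signal can be screened in such data.

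J. Fan and J. Lv [1] introduced sure independence screening. For categorical covariates, D. Huang et al. [2] ranked features by the Pearson chi-square statistic, and L. Ni et al. [3] adjusted this statistic for the number of categories. Y. Sang and X. Dang [4] screened groups by the Gini distance correlation. Q. Zhang [5] treated categorical distance correlation under general encodings, with a bounded number of categories. These methods require complete data.

For responses missing at random, screening methods were developed by P. Lai et al. [6] and by L. Xia and N. Tang [7]. For missing categorical covariates, L. Ni et al. [8] first screened for variables related to the missing indicator and then stratified on them. H. He et al. [9] extended this method to groups under the name GIMCSIS, and their work is the closest to ours. Let the signal be of order $n^{-\tau}$, with $O(n^\xi)$ classes, $J=O(n^\kappa)$ categories per covariate, $\log p=O(n^\alpha)$ and $\log q=O(n^\beta)$. Theorem 1 of [9] gives sure screening if
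$$\alpha<1-2\tau-6\xi-18\kappa,\qquad \beta<1-2\tau-10\xi-18(\bar m+1)\kappa,\qquad \alpha+\beta<1-2\tau_\delta-18\kappa. \tag{1.1}$$
That theorem assumes that every group driving the missingness has a marginal association of order at least $n^{-\tau_\delta}$ with the missing indicator. It also assumes that at most $\bar m$ groups have such an association and that their observed strata are balanced. It does not bound the number of retained groups. We know of no lower bound for this screening problem.

Sharp results exist for related problems. For an average treatment effect with one known confounder having $d$ levels, Z. Zeng et al. [10] proved a lower bound of order $n^{-1}+\{d/(n\log n)\}^2$ on the mean squared error. J. Tan and V. Syrgkanis [11] reported a matching estimator based on polynomial approximation. Y. Wang and R. D. Shah [12] treated a sparse logistic propensity score with an arbitrary outcome model. With complete data, Y. Han et al. [13] found minimax rates for estimating divergences, and I. Diakonikolas et al. [14] found optimal high-confidence independence tests in total variation. Our problem involves a growing contingency table, an unknown stratification and exponentially many groups at once.

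In this paper, we assume balanced classes and an observation probability that is bounded below and depends on the response and at most $m$ groups. For fixed $m$ and groups of $g$ covariates, we construct a method that has the sure screening property, and controls false selections, whenever
$$\tau+\xi+\max\{\alpha,\beta,gm\kappa\}<1. \tag{1.2}$$
It needs neither the marginal association condition nor balanced strata. Under exact polynomial growth with $\xi+\max\{\alpha,\beta,gm\kappa\}<1$, we also prove a lower bound that matches its signal level up to a constant factor. Finally, we widen (1.1) for GIMCSIS itself under the assumptions of [9].

Several tools come from earlier work. Our bias correction is a smoothed alternating series of the kind used by I. J. Good and G. H. Toulmin [15] and by A. Orlitsky et al. [16]. The selection criterion is the Riesz loss of V. Chernozhukov et al. [17], evaluated with two independent fits in the spirit of W. K. Newey and J. M. Robins [18]. The lower bound adapts the moment matching arguments of Y. Wu and P. Yang [19] and of [10].

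Section 2 presents the method and its properties. Section 3 gives two examples, and Section 4 concludes. The proofs are in the Supplementary.

## 2. Theory and method

### 2.1. Symbol and definition

Let $Y\in\{1,\dots,R\}$ be the response, with $R\ge2$, $p_r=P(Y=r)$ and $\mathbf p=(p_1,\dots,p_R)^T$. The groups $U=(U_1,\dots,U_p)$ are fully observed, the groups $V_1,\dots,V_q$ are partially observed, and $G=p+q$ with $q\ge1$. Each group is regarded as one categorical variable with between $2$ and $N$ possible levels. For groups of $g$ covariates with $J$ categories each, $N=J^g$.

Let $\delta_l=1$ if all of $V_l$ is observed. Otherwise $\delta_l=0$, and $V_l$ is treated as missing. The data are $n\ge2$ independent copies of $(Y,U,(\delta_l,\delta_lV_l)_{l\le q})$.

For $S\subseteq\{1,\dots,p\}$, write $U^S=(U_k)_{k\in S}$. A *stratum* of $S$ is a value of $(Y,U^S)$ that has positive probability. We fix $1\le m\le p$ and put $K=N^m$, so a set with $|S|\le m$ has at most $RK$ strata.

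### 2.2. Pearson chi-square index

For a group $X$, let $P_{rj}=P(Y=r,X=j)$ and $w_j=P(X=j)$. Omitting levels with $w_j=0$, define
$$\chi^2(X)=\sum_{r,j}\frac{(P_{rj}-p_rw_j)^2}{p_rw_j},\qquad D(\Delta)=\{X:\chi^2(X)\ge\Delta\}. \tag{2.1}$$
The adjusted index $APC(Y,X)$ of [3,9] is $\chi^2(X)$ divided by the logarithm of the number of levels. The signal condition of [9] is $APC(Y,X)>2cn^{-\tau}$ for all active groups. It implies that $D(\Delta)$ contains these groups for $\Delta=(2c\log2)n^{-\tau}$. We therefore state the results for $D(\Delta)$.

### 2.3. Two-stage group feature screening method

Let $I_0$ consist of the first $\lfloor n/2\rfloor$ observations, and let $\hat{\mathbf p}$ be their vector of class frequencies. From the remaining observations, take consecutive blocks $I_1,I_2,I_3$ whose sizes are independent Poisson variables with mean $\nu=n/12$. If the observations run out, return the empty set. By the Chernoff bound, this has probability at most $e^{-n/12}$.

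Let $t\ge1$ be a tuning parameter and $\epsilon$ a lower bound on the observation probabilities. Put
$$\gamma_i=\frac{(-4t)^i\,i!}{(2i+1)!}\quad(i\ge0),\qquad H=\frac8\epsilon\Big(2t+\log\frac{32}\epsilon\Big).$$
Fix $l$ and $S$. For a stratum $s$, let $O_s$ and $Z_s$ count the observations of $I_1$ in $s$ with $\delta_l=1$ and $\delta_l=0$, respectively. Define
$$W(s)=1+(1-\gamma_{O_s+1})\min\Big\{\frac{Z_s}{O_s+1},\,H\Big\}. \tag{2.2}$$
This estimates the inverse observation probability. The coefficients $\gamma_i$ reduce its bias in nearly empty strata, and they may make it negative. Define $W'$ in the same way from $I_2$. For $i\in I_3$, let $W_i$ and $W_i'$ be the weights of the stratum that contains observation $i$.

**Step 1:** For each $l$, choose a set $\hat S_l$ that minimizes, over $|S|\le m$,
$$\hat Q_l(S)=\frac1\nu\sum_{i\in I_3}\big(\delta_{il}W_iW_i'-W_i-W_i'\big). \tag{2.3}$$

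**Step 2:** For $X=V_l$, use the weights of $\hat S_l$. For $X=U_k$, set $W=W'=1$. With $e_r$ the $r$th unit vector of $\mathbb R^R$, put
$$\mathbf y_i=W_i(e_{Y_i}-\hat{\mathbf p}),\qquad \mathbf y_i'=W_i'(e_{Y_i}-\hat{\mathbf p}).$$
Let $I_{3j}$ contain the observations of $I_3$ in which $X$ is observed and equals $j$, and let $n_j=|I_{3j}|$. The screening statistic is
$$T(X)=\frac R\nu\sum_{j:\,n_j\ge2}\frac{1-\gamma_{n_j-1}}{n_j-1}\sum_{i\ne i'\in I_{3j}}\mathbf y_i^T\mathbf y_{i'}'. \tag{2.4}$$
We retain $\hat D=\{X:T(X)\ge b\Delta\}$, where $b$ is the constant in Theorem 1.

### 2.4. Sure screening property

We use two conditions.

**(C1)** There are constants $0<c_1<1<c_2$ such that $c_1/R\le p_r\le c_2/R$ for all $r$.

**(C2)** There is a constant $\epsilon\in(0,1)$ such that, for each $l$ and some unknown set $M_l$ with $|M_l|\le m$,
$$P(\delta_l=1\mid Y,U,V_l)=\pi_l(Y,U^{M_l})\ge\epsilon .$$

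Condition (C1) is the part of Condition (1) of [9] that concerns the response. The equality in (C2) is the sparse missing-at-random model on which the stratification in [8,9] rests, and the inequality is the usual positivity assumption. The distribution of the covariates is unrestricted.

**Theorem 1.** (Sure screening property) *Assume (C1) and (C2). There are constants $C_0,b>0$ and $\theta_0\in(0,1)$, depending only on $c_1,c_2,\epsilon$, with the following property. Let $L\ge(m+2)\log G$, $t=1+\frac1{24}\max\{0,\log(K/L)\}$ and*
$$\rho_n=\frac Rn\Big\{L+\frac K{\log(e+K/L)}\Big\}.$$
*If $\Delta\ge C_0\rho_n$, then*
$$P\big(D(\Delta)\subseteq\hat D\subseteq D(\theta_0\Delta)\big)\ge1-C_0G^{m+1}e^{-L}-e^{-n/12}. \tag{2.5}$$
*Suppose in addition that $P(s,\delta_l=1)\ge48n^{-1}\log n$ for every $l$ and every stratum $s$ of $M_l$. Then the same conclusion holds with $t=1$ and $\rho_n=\{R(N+L)+\sqrt{RKL}\}/n$.*

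The second inclusion in (2.5) gives $|\hat D|\le(\theta_0\Delta)^{-1}\sum_X\chi^2(X)$. Recovery is exact if the active groups have index at least $\Delta$ and the others have index below $\theta_0\Delta$.

Retaining every group is trivially a sure screening rule, so a lower bound must restrict the size of the retained set. The next theorem allows as many as $\sqrt q$ groups.

**Theorem 2.** (Lower bound) *Fix $\theta\in(0,1)$. There are constants $c_0>0$ and $q_0$, depending only on $\theta,c_1,c_2,\epsilon$, with the following property. Suppose that $q\ge q_0$, $R\log G\le c_0n$, $RK\log(RK)\le c_0n$ and*
$$0<\Delta\le c_0\frac Rn\Big\{\log G+\frac K{\log(e+RK/\log q)}\Big\}. \tag{2.6}$$
*Then, for every possibly randomized rule $\tilde D$, there is a distribution satisfying (C1) and (C2) under which $|D(\theta\Delta)|\le m+1$ and*
$$P\big(D(\Delta)\subseteq\tilde D,\ |\tilde D|\le\sqrt q\big)\le1/4.$$

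**Corollary 1.** (Minimax signal level) *Let $m$ and $\theta\in(0,\theta_0]$ be fixed. Let $R\asymp n^\xi$, $N\asymp n^{g\kappa}$, $\log p\asymp n^\alpha$ and $\log q\asymp n^\beta$, where $\xi,\kappa\ge0$, $\alpha,\beta>0$ and $\xi+\max\{\alpha,\beta,gm\kappa\}<1$. Put*
$$\Delta_n^*=n^{\xi-1}\Big(n^\alpha+n^\beta+\frac{n^{gm\kappa}}{\log n}\Big).$$
*If $\Delta/\Delta_n^*$ exceeds a sufficiently large constant, then the method with $L=(m+2)\log G$ achieves $D(\Delta)\subseteq\hat D\subseteq D(\theta\Delta)$ with probability tending to one, uniformly under (C1) and (C2). If $\Delta/\Delta_n^*$ is below a sufficiently small constant, no rule does. In particular, for $\Delta\asymp n^{-\tau}$ this is possible under (1.2), and impossible if the left side of (1.2) exceeds one.*

**Remark 1.** The proofs in [9] count $J^3$ levels per group, so the comparison is with $g=3$ and $m=\max\{\bar m,1\}$. In that case (1.1) implies (1.2). The coefficient of $\tau$ falls from 2 to 1, and that of $\xi$ from 6 or 10 to 1. The dimension and the number of strata now enter through a maximum instead of a sum. The exponent $\tau_\delta$ disappears because Step 1 does not need to recover $M_l$. It only needs a set whose weights have small bias.

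The assumptions of [9] do not formally imply positivity, since they allow a large stratum with a small observed part. To cover that case too, we improve the guarantee for GIMCSIS itself. This method selects $\hat M_l=\{k:\widehat{APC}(\delta_l,U_k)>\lambda_l\}$ by plug-in estimates. It estimates the law of $V_l$ in each stratum of $\hat M_l$ from the complete cases, and averages over the empirical stratum frequencies. It then retains the groups with $\widehat{APC}(Y,X)>cn^{-\tau}$.

**Proposition 1.** *Assume (C1), the equality in (C2), and the following parts of Conditions (3)–(5) of [9], with a constant $c'>0$ and fixed $\bar m$:*

1. *$P(\delta_l=1)$ is bounded away from 0 and 1.*
2. *$\lambda_l\ge c'n^{-\tau_\delta}$, and $APC(\delta_l,U_k)>3\lambda_l/2$ for $k\in M_l$.*
3. *The set $\bar M_l=\{k:APC(\delta_l,U_k)>\lambda_l/2\}$ has at most $\bar m$ elements, and each of its strata satisfies $P(s,\delta_l=1)\ge c'/(RN^{\bar m})$.*

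*Let $R=O(n^\xi)$, $N=O(n^{g\kappa})$, $\log p=O(n^\alpha)$ and $\log q=O(n^\beta)$. Suppose that all exponents are nonnegative and*
$$\tau+\xi+\alpha<1,\quad \tau_\delta+\max\{\alpha,\beta,g\kappa\}<1,\quad \tau+\xi+g\bar m\kappa+\max\{\beta,\xi+g(\bar m+1)\kappa\}<1. \tag{2.7}$$
*Then, with probability tending to one, GIMCSIS retains every group with $APC(Y,X)>2cn^{-\tau}$ and no group with $APC(Y,X)<cn^{-\tau}/2$.*

For $g=3$, the region (2.7) strictly contains (1.1).

## 3. Examples

### 3.1. Example 1: Admissible dimensions

Take a binary response, groups of three covariates, $m=\bar m=2$ and $\tau=1/4$. Condition (1.1) requires $\kappa<1/108$ and $\beta<1/2-54\kappa$. Condition (1.2) allows every $\kappa<1/8$ together with every $\alpha,\beta<3/4$. By Corollary 1, none of these three limits can be raised under (C1) and (C2).

### 3.2. Example 2: Missingness without marginal association

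Let $p=q=1$, and let $Y$ and $U_1$ be independent uniform signs. Let $V_1$ be a sign, with
$$E(V_1\mid Y,U_1)=(Y-2U_1)/3,\qquad \pi_1=1/2+YU_1/4.$$
Then $E(V_1\mid Y)=Y/3$, so $\chi^2(V_1)=1/9$.

The indicator $\delta_1$ is independent of $U_1$, so the first stage of GIMCSIS selects nothing with probability tending to one. Moreover, $E(U_1\mid Y,\delta_1=1)=Y/2$, and hence $E(V_1\mid Y,\delta_1=1)=0$. The estimated index of $V_1$ is therefore $O_P(1/n)$. With the thresholds of [9], GIMCSIS discards $V_1$ with probability tending to one.

Theorem 1 applies with $m=1$, $\epsilon=1/4$, $L=3\log n$ and $\Delta=1/9$. It shows that the proposed method retains $V_1$ with probability $1-O(n^{-3})$.

## 4. Conclusions

For balanced classes and a sparse missing-at-random mechanism with positivity, we have determined the order of the weakest signal that can be screened in the polynomial regime of Corollary 1. It is the sum of a multiplicity term $R\log(p+q)/n$ and a stratification term $RN^m/(n\log n)$.

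Optimality refers to the whole class defined by (C1) and (C2), in which the remaining groups may be weakly associated with the response. Smaller classes may allow weaker signals, as the last part of Theorem 1 illustrates. Outside the polynomial regime, the logarithmic factors in Theorems 1 and 2 need not agree. Step 1 searches about $p^m$ sets for each partially observed group, so it is feasible only for small $m$. We have not optimized the constants or studied the method numerically.

## Use of AI tools declaration

This article was written by an AI system.

## Supplementary

Until the end of the proof of Theorem 1, we assume (C1) and (C2), and $c,C$ denote positive constants that depend only on $c_1,c_2,\epsilon$. We write $|\cdot|$ for the Euclidean norm and put $B=e^{2t}$. We analyze the blocks as if they were drawn from an unlimited sample, which changes probabilities by at most $e^{-n/12}$.

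We use the standard properties of the norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ [20, Chapter 2]. We also use Bernstein's inequality for Poisson sums: for a fixed bounded function $\psi$ of one observation, with probability at least $1-2e^{-L}$,
$$\Big|\frac1\nu\sum_{i\in I_3}\psi_i-E\psi\Big|\le\sqrt{\frac{2L\,E\psi^2}\nu}+\frac{L\|\psi\|_\infty}\nu. \tag{S1}$$

Since $4^i\le(2i+1)\binom{2i}i$, we have $|\gamma_i|\le t^i/i!$. Therefore
$$|\gamma_i|\le e^t,\qquad (i+1)|\gamma_i|\le B. \tag{S2}$$
If $O$ is Poisson with mean $y>0$, the sine series gives
$$\phi(y):=E\gamma_O=e^{-y}\,\frac{\sin(2\sqrt{ty})}{2\sqrt{ty}}.$$
As $\gamma_0=1$, shifting the index of summation yields
$$E\frac{1-\gamma_{O+1}}{O+1}=\frac{1-\phi(y)}y,\qquad E\{O(1-\gamma_{O-1})\}=y\{1-\phi(y)\}, \tag{S3}$$
where the term with $O=0$ in the second expectation is zero.

**Lemma 1.** *Let $O,Z$ be independent Poisson variables with means $y>0$ and $z\ge0$, where $a=1+z/y\le1/\epsilon$. The weight $W$ in (2.2) satisfies*
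$$|W|\le CB,\qquad \tfrac12\le EW\le\tfrac2\epsilon,\qquad y(EW-a)^2\le Ct^{-1}e^{-y/4},\qquad \|W-EW\|_{\psi_2}\le CB/\sqrt y.$$

*Proof.* First, $|W|\le1+2e^tH\le CB$. For $h\ge8/\epsilon$ and $\lambda=\epsilon/8$, Markov's inequality gives
$$P\{Z>h(O+1)\}\le\exp\{-\lambda h+z(e^\lambda-1)-y(1-e^{-\lambda h})\}\le e^{-\epsilon h/8-y/4}.$$
Integrating over $h\ge H$ gives $E\{Z/(O+1)-H\}_+\le\frac14e^{-2t-y/4}$. By (S2) and (S3),
$$EW=1+\frac zy\{1-\phi(y)\}+e_0,\qquad |e_0|\le\tfrac12e^{-t-y/4}.$$
The second and third claims follow from $|\phi|\le1$ and $y\phi(y)^2\le e^{-2y}/(4t)$.

For $y<1$, the last claim follows from boundedness. Let $y\ge1$ and $0<v\le1/2$. With probability at least $1-4e^{-cv^2y}$, both $|O-y|$ and $|Z-z|$ are at most $vy$. On this event, since $z/y\le H$,
$$\Big|\min\Big\{\frac Z{O+1},H\Big\}-\frac zy\Big|\le C(v+1/y),\qquad |\gamma_{O+1}|\le2B/y.$$
Hence $P\{|W-a|>CB(v+1/y)\}\le4e^{-cv^2y}$. By boundedness, this also holds for $v>1/2$. Thus $\|W-a\|_{\psi_2}\le CB/\sqrt y$, and centering completes the proof. ∎

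Fix a group $X$ with indicator $\delta$ and observation probability $\pi$, and put $a=1/\pi$. On functions of $(Y,U,X)$, use the inner product $\langle f,h\rangle=E(\delta fh)$ and its norm $\|\cdot\|$. For a fixed set $S$, let $\bar a_S$ be the expectation of the function $W$ over $I_1$, and put
$$b_S=\bar a_S-a,\qquad \zeta=W-\bar a_S,\qquad \zeta'=W'-\bar a_S.$$
For a fully observed group, $\delta=a=\bar a_S=1$, and these three functions vanish.

Every stratum $s$ of every $S$ has $P(\delta=1\mid s)\ge\epsilon$. Lemma 1 therefore applies with $y=\nu\|1_s\|^2$, whether or not $S$ contains $M_l$. Counts in different strata are independent, so Bessel's inequality gives
$$Ee^{\langle h,\zeta\rangle}\le\exp\Big\{CB^2\sum_s\frac{\langle h,1_s\rangle^2}{\nu\|1_s\|^2}\Big\}\le e^{\sigma^2\|h\|^2/2},\qquad \sigma^2=\frac{CB^2}n. \tag{S4}$$

**Lemma 2.** *Let $A$ be a fixed linear map into a Euclidean space, with operator norm at most 2 and squared Hilbert–Schmidt norm at most $4d$. Let $v$ be a fixed vector. With probability at least $1-6e^{-L}$,*
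$$|A\zeta|+|A\zeta'|\le C\sigma\sqrt{d+L},$$
$$\big|(v+A\zeta)^T(v+A\zeta')-|v|^2\big|\le C\sigma\sqrt L\,\big(|v|+\sigma\sqrt{d+L}\big).$$

*Proof.* Put $\Sigma=A^TA$. For a random vector satisfying (S4), the main theorem of [21] states that
$$P\Big(|A\zeta|^2>\sigma^2\big\{\operatorname{tr}\Sigma+2\sqrt{L\operatorname{tr}\Sigma^2}+2L\|\Sigma\|_{op}\big\}\Big)\le e^{-L}.$$
This proves the first bound. The difference in the second bound equals $v^TA\zeta+(v+A\zeta)^TA\zeta'$. Apply (S4) to the first term, and apply it to the second term conditionally on $\zeta$. ∎

**Lemma 3.** *For $X=V_l$, with probability at least $1-CG^me^{-L}$,*
$$\|b_{\hat S_l}\|^2\le\frac{C\mathcal K_l}{nt}+\frac{CB^2(\sqrt{RKL}+L)}n,\qquad \mathcal K_l=\sum_se^{-\nu P(s,\delta_l=1)/4},$$
*where the sum is over the strata of $M_l$.*

*Proof.* Fix $S$, and put $f=b_S+\zeta$ and $f'=b_S+\zeta'$. Then
$$\delta WW'-W-W'=(\delta a^2-2a)+\psi,\qquad \psi=\delta ff'+(\delta a-1)(f+f').$$
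The first term contributes to (2.3) a quantity $Q_0$ that does not depend on $S$.

Condition on $I_1,I_2$. Since $E(\delta a-1\mid Y,U)=0$, we have $E\psi=\langle f,f'\rangle$. Also $|\psi|\le CB^2$, and positivity gives $E\psi^2\le CB^2(\|f\|^2+\|f'\|^2)$.

Apply (S1). Then apply Lemma 2 with $v=b_S$, $d=RK$, and $A$ the orthogonal projection onto functions of $(Y,U^S)$, which fixes $\zeta$ and $\zeta'$. With probability at least $1-8e^{-L}$,
$$\big|\hat Q_l(S)-Q_0-\|b_S\|^2\big|\le C\sigma\sqrt L\big(\|b_S\|+\sigma\sqrt{RK+L}\big)\le\tfrac12\|b_S\|^2+C\sigma^2(\sqrt{RKL}+L).$$
There are at most $G^m$ candidate sets. When this bound holds for all of them, $\hat Q_l(\hat S_l)\le\hat Q_l(M_l)$ implies
$$\|b_{\hat S_l}\|^2\le3\|b_{M_l}\|^2+C\sigma^2(\sqrt{RKL}+L).$$
The function $a$ is constant on each stratum of $M_l$. Summing the third bound of Lemma 1 over these strata gives $\|b_{M_l}\|^2\le C\mathcal K_l/(nt)$. ∎

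The next lemma transfers the bias of the weights to the index without losing a factor $R$. For a table $E$ with column sums $E_{+j}$, define
$$F(E)=\sum_{r,j}\frac{(E_{rj}-p_rE_{+j})^2}{p_rw_j}\le\sum_{r,j}\frac{E_{rj}^2}{p_rw_j}. \tag{S5}$$
Then $\sqrt F$ is a seminorm and $F(P)=\chi^2(X)$.

**Lemma 4.** *Let $\bar P_{rj}=E[\delta\bar a_S1\{Y=r,X=j\}]$. Then*
$$F(\bar P)\le C\{\chi^2(X)+\|b_S\|^2\},\qquad \chi^2(X)\le C\{F(\bar P)+\|b_S\|^2\}.$$

*Proof.* Put $\lambda=2/\epsilon$. By (C2) and Lemma 1, $\lambda^{-1}P_{rj}\le\bar P_{rj}\le\lambda P_{rj}$. Also, $\bar P_{rj}-P_{rj}=E[\delta b_S1\{Y=r,X=j\}]$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{P_{rj}>0}(\bar P_{rj}-P_{rj})^2/P_{rj}\le\|b_S\|^2.$$
Consider the right side of (S5) for the table $\bar P-P$. The cells with $P_{rj}\le2\lambda^2p_rw_j$ contribute at most $2\lambda^2\|b_S\|^2$. In every other cell, $P_{rj}\ge2p_rw_j$ and $\bar P_{rj}\ge2p_r\bar P_{+j}$, so
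$$|\bar P_{rj}-P_{rj}|\le\lambda\min\{P_{rj},\bar P_{rj}\}\le2\lambda\min\{P_{rj}-p_rw_j,\ \bar P_{rj}-p_r\bar P_{+j}\}.$$
Thus $F(\bar P-P)\le2\lambda^2\|b_S\|^2+4\lambda^2\min\{F(P),F(\bar P)\}$. Both claims follow from the triangle inequality for $\sqrt F$. ∎

**Lemma 5.** *Let $T_S$ be the statistic (2.4) computed with the weights of a fixed set $S$. With probability at least $1-Ce^{-L}$,*
$$c\chi^2(X)-C\mathcal E_S\le T_S\le C\chi^2(X)+C\mathcal E_S,$$
*where*
$$\mathcal E_S=\|b_S\|^2+\frac{RN}{nt}+\frac{B^3R(\sqrt{NL}+L)}n.$$

*Proof.* Put $o_j=P(\delta=1,X=j)\in[\epsilon w_j,w_j]$. Given $I_0$, define a linear map with blocks in $\mathbb R^R$ by
$$(Af)_j=o_j^{-1/2}E[\delta f\,(e_Y-\hat{\mathbf p})1\{X=j\}].$$
Since $|e_Y-\hat{\mathbf p}|^2\le2$, the Cauchy–Schwarz inequality gives $|(Af)_j|^2\le2E[\delta f^21\{X=j\}]$. Hence $\|A\|_{op}^2\le2$. Summing the squared norms of the coordinate functionals gives $\|A\|_{HS}^2\le2N$. Let $\Gamma$ multiply block $j$ by $\{1-\phi(\nu o_j)\}^{1/2}\in[0,\sqrt2]$.

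*The conditional mean.* Condition on $I_0,I_1,I_2$, and write (2.4) as $T_S=(R/\nu)\sum_jT_j$, with $T_j=0$ if $n_j\le1$. The $T_j$ are independent, and $n_j$ is Poisson with mean $\nu o_j$. Within $I_{3j}$, the vectors $\mathbf y_i$ and $\mathbf y_i'$ have norm at most $CB$. Their means are $\mu_j=o_j^{-1/2}(AW)_j$ and $\mu_j'=o_j^{-1/2}(AW')_j$. By (S3),
$$E(T_S/R\mid I_0,I_1,I_2)=(\Gamma AW)^T(\Gamma AW').$$

*Fluctuation due to $I_3$.* For $i\in I_{3j}$, put $\psi_i=\mathbf y_i^T\mu_j'+\mu_j^T\mathbf y_i'-\mu_j^T\mu_j'$, and put $\psi_i=0$ if $X$ is missing. Then
$$|\psi|\le CB^2,\qquad E\psi^2\le CB^2(|AW|^2+|AW'|^2).$$
Let $r_j=T_j-\sum_{i\in I_{3j}}\psi_i$. If $n_j\le1$, then $|r_j|\le CB^2$. Otherwise,
$$r_j=\frac1{n_j-1}\sum_{i\ne i'}(\mathbf y_i-\mu_j)^T(\mathbf y_{i'}'-\mu_j')-\frac{\gamma_{n_j-1}}{n_j-1}\sum_{i\ne i'}\mathbf y_i^T\mathbf y_{i'}',$$
and (S2) gives
$$|r_j|\le\frac2{n_j}\Big|\sum_i(\mathbf y_i-\mu_j)\Big|\,\Big|\sum_i(\mathbf y_i'-\mu_j')\Big|+CB^3.$$
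Given $n_j$, each of the two norms has mean at most $CB\sqrt{n_j}$. By the bounded differences inequality, each has $\psi_2$ norm at most $CB\sqrt{n_j}$. Hence $\|r_j\|_{\psi_1}\le CB^3$.

Apply (S1) to $\psi$, and Bernstein's inequality to the independent variables $r_j$. With probability at least $1-4e^{-L}$,
$$\big|T_S/R-(\Gamma AW)^T(\Gamma AW')\big|\le C\sigma\sqrt L\,(|AW|+|AW'|)+\frac{CB^3(\sqrt{NL}+L)}n.$$

*Fluctuation of the weights.* Now condition only on $I_0$, and put $v=A\bar a_S$. Apply Lemma 2 with $d=N$ to $(A,v)$ and to $(\Gamma A,\Gamma v)$. Together with the last display and $C\sigma\sqrt L|v|\le\frac14|v|^2+C^2\sigma^2L$, this gives
$$\big|T_S/R-|\Gamma v|^2\big|\le\tfrac14|v|^2+CB^3(\sqrt{NL}+L)/n \tag{S6}$$
with probability at least $1-Ce^{-L}$.

*Comparison with the index.* If $\nu o_j\ge1/t$, then $1-\phi(\nu o_j)\ge1/2$. For every $j$, we have $|v_j|^2\le Co_j$ because $\bar a_S\le2/\epsilon$. Therefore
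$$\tfrac12|v|^2-CN/(nt)\le|\Gamma v|^2\le2|v|^2. \tag{S7}$$
Let $v^0$ be $v$ with $\hat{\mathbf p}$ replaced by $\mathbf p$. Then $v^0_{rj}=o_j^{-1/2}(\bar P_{rj}-p_r\bar P_{+j})$, so (C1) gives $cF(\bar P)\le R|v^0|^2\le CF(\bar P)$. By bounded differences, with probability at least $1-e^{-L}$,
$$|v-v^0|\le C|\hat{\mathbf p}-\mathbf p|\le C\sqrt{L/n}.$$
Combining these facts with (S6), (S7) and Lemma 4 proves the lemma. ∎

**Proof of Theorem 1.** Apply Lemma 3 to every $l$, and Lemma 5 to all of the at most $G^{m+1}$ pairs $(X,S)$. Since the latter bounds hold simultaneously in $S$, they apply to $\hat S_l$. Outside an event of probability $CG^{m+1}e^{-L}+e^{-n/12}$, every group satisfies
$$c\chi^2(X)-C\rho\le T(X)\le C\chi^2(X)+C\rho, \tag{S8}$$
where
$$\rho=\frac{RN+\max_l\mathcal K_l}{nt}+\frac{e^{6t}}n\big(\sqrt{RKL}+R\sqrt{NL}+RL\big).$$

We check that $\rho\le C\rho_n$, using $N\le K$ and $\mathcal K_l\le RK$.

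- If $K\le L$, then $t=1$ and $\rho\le CRL/n$.
- If $K>L$, then $t\asymp\log(e+K/L)$, so the first term of $\rho$ is at most $C\rho_n$. The second is at most $3e^6(RK/n)(K/L)^{-1/4}\le C\rho_n$.
- Under the additional assumption, each $M_l$ has at most $n$ strata, and each contributes at most $1/n$ to $\mathcal K_l$. Thus $\mathcal K_l\le1$, and $t=1$ gives the second value of $\rho_n$.

With the constants of (S8), take $b=c/2$ and $\theta_0=c/(4C)$. Choose $C_0$ large enough that $\Delta\ge C_0\rho_n$ implies $C\rho\le c\Delta/4$. Then $\chi^2(X)\ge\Delta$ implies $T(X)\ge b\Delta$, and $T(X)\ge b\Delta$ implies $\chi^2(X)\ge\theta_0\Delta$. ∎

**Lemma 6.** *For each integer $k\ge2$, there are probability measures $\Pi_+,\Pi_-$ on $[1,k^2]$ with the following properties. The numbers $A_\pm=\int x^{-1}d\Pi_\pm$ satisfy $A_+-A_-\ge c_*$ for an absolute constant $c_*>0$. For $0<\lambda\le1/(15k)$, the mixtures $Q_\pm=\int\mathrm{Poisson}(\lambda(x-1))\,d\Pi_\pm(x)$ are at total variation distance at most $e^{-k}$.*

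*Proof.* Take the $k+2$ nodes $\{1,4,\dots,k^2\}\cup\{2,3\}$, with Lagrange basis polynomials $\ell_x$, and put $\omega_x=x\ell_x(0)$. Interpolating monomials at zero gives
$$\sum_x\omega_x/x=1,\qquad \sum_x\omega_xx^d=0\quad(0\le d\le k).$$
For $i\le k$,
$$\prod_{j\le k,\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(k!)^2}{(k-i)!(k+i)!}\le2,$$
so $|\omega_{i^2}|\le12i^2/|(i^2-2)(i^2-3)|$. For $x\in\{2,3\}$, the quantity $|\omega_x|=6\prod_{j\le k}|1-x/j^2|^{-1}$ is bounded in $k$. Hence $\Omega=\frac12\sum_x|\omega_x|$ is bounded by an absolute constant.

Let $\Pi_\pm$ be the positive and negative parts of $\omega$, divided by $\Omega$. Their first $k$ moments agree, and $A_+-A_-=1/\Omega$. Expand each Poisson probability as a power series in its mean, which is at most $k/15$. The terms of degree at most $k$ cancel, leaving
$$\sum_j|Q_+(j)-Q_-(j)|\le\sum_{d>k}\frac{(2k/15)^d}{d!}\le\sum_{d>k}(2e/15)^d\le e^{-k}.\qquad∎$$

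**Proof of Theorem 2.** We distinguish two cases.

*Case 1: $\Delta\le\theta R\log G/(32n)$.* Here $\Delta<1/2$ if $c_0$ is small. Let $Y$ be uniform, with no missing values. Let the groups $X_1,\dots,X_G$ be binary and conditionally independent given $Y$, with $P(X_h=1\mid Y)=u_h1\{Y=1\}$. For $0<u_h<1$,
$$\chi^2(X_h)=u_h\frac{1-1/R}{1-u_h/R}\in[u_h/2,\,u_h).$$
Let $P_0$ be the law of the sample when all $u_h=\theta\Delta$, and let $P_h$ be the law when $u_h$ alone is changed to $2\Delta$. Under $P_h$, we have $D(\Delta)=D(\theta\Delta)=\{X_h\}$. Moreover,
$$E_0(dP_h/dP_0)^2\le\{1+8\Delta/(\theta R)\}^n\le G^{1/4}.$$
The events $\mathcal A_h=\{X_h\in\tilde D,\ |\tilde D|\le\sqrt q\}$ satisfy $\sum_hP_0(\mathcal A_h)\le\sqrt G$. So some $h$ has $P_0(\mathcal A_h)\le G^{-1/2}$. For this $h$, the Cauchy–Schwarz inequality gives $P_h(\mathcal A_h)\le G^{-1/8}\le1/4$, provided that $q_0$ is large.

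*Case 2: $\Delta>\theta R\log G/(32n)$.* Put $\ell=\log(e+RK/\log q)$ and take $c_0\le\theta/64$. Then (2.6) implies
$$\Delta\le\frac{2c_0RK}{n\ell},\qquad K\ge\frac\theta{64c_0}\,\ell\log G.$$
In particular, $K\ge\log q$, so $\ell\ge\log(e+R)$ and
$$K\ge\frac\theta{128c_0}\log(Rq). \tag{S9}$$
Let $k=\lceil\ell\rceil+5$ and $\lambda=C_1n\Delta/(RK)$, where $C_1$ will depend only on $\epsilon$. For small $c_0$, we have $\lambda\le1/(15k)$. Put $\bar\epsilon=1-\epsilon$.

*The random distribution.* Label the values of $(U_1,\dots,U_m)$ by $u=0,\dots,K-1$, and let the other $U_k$ be constant. Draw $l^*$ uniformly from $\{1,\dots,q\}$. Independently, draw uniform signs $\eta^l_{ru}$ for all $l$, $r$ and $u\ge1$. Given these, draw the $x_{ru}$ independently, from $\Pi_+$ if $(-1)^r\eta^{l^*}_{ru}=1$ and from $\Pi_-$ otherwise.

Define a finite measure $\Lambda$ for $(Y,u,\delta,Z)$, with $Z$ binary, as follows.

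- The stratum $(r,0)$ has mass $2n/R$, and in it $\delta=1$ and $Z=0$.
- For $u\ge1$, the stratum $(r,u)$ has mass $\lambda(x_{ru}+\bar\epsilon)$. In it, $\delta$ and $Z$ are independent, with success probabilities $x_{ru}/(x_{ru}+\bar\epsilon)$ and $1/x_{ru}$, respectively.

Set $\delta_l=\delta$ for all $l$. Set $V_l=1$ if $Z=1$ and $\eta^l_{Yu}=1$, and $V_l=0$ otherwise. Let $P$ be the normalization of $\Lambda$.

Condition (C2) holds because $1/(2-\epsilon)\ge\epsilon$. In each class, the strata with $u\ge1$ have total mass at most $Kk=O(c_0n/R)$. Hence $p_r=\{1+O(c_0)\}/R$, and (C1) holds for small $c_0$.

*The indices.* The $\Lambda$-mass of $\{Y=r,V_l=1\}$ is
$$\lambda\sum_{u\ge1}1\{\eta^l_{ru}=1\}(1+\bar\epsilon/x_{ru}).$$
Given $l^*$, the summands are independent, lie in $[0,2]$, and have mean $(1+\bar\epsilon A_{lr})/2$. Here $A_{lr}=(A_++A_-)/2$ for $l\ne l^*$, while $A_{l^*r}$ is $A_+$ for even $r$ and $A_-$ for odd $r$.

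Fix a small $v>0$. By Hoeffding's inequality, all $Rq$ averages are within $v$ of their means, except with probability $2Rq\,e^{-(K-1)v^2/2}$. By (S9), this is at most $1/20$ for small $c_0$. On the good event,
$$P(V_l=1\mid Y=r)=\mu\Big\{\frac{1+\bar\epsilon A_{lr}}2+O(v+c_0)\Big\},\qquad \mu=\frac{\lambda R(K-1)}{2n}\in\Big[\frac{C_1\Delta}4,\frac{C_1\Delta}2\Big].$$
The implied constants are absolute, and $\mu\le c_0$.

For a binary group, $\chi^2(V_l)=\mathrm{Var}\{E(V_l\mid Y)\}/\mathrm{Var}(V_l)$. Each parity of $Y$ has probability at least $1/4$. For small $v$ and $c_0$, it follows that
$$\chi^2(V_{l^*})\ge c\mu,\qquad \chi^2(V_l)\le C(v+c_0)^2\mu\quad(l\ne l^*),$$
where $c,C$ depend only on $\epsilon$. Choose $C_1=4/c$, then $v$ small, and then $c_0$ small. With probability at least $19/20$, the distribution $P$ then satisfies
$$V_{l^*}\in D(\Delta),\qquad D(\theta\Delta)\subseteq\{U_1,\dots,U_m,V_{l^*}\}. \tag{S10}$$

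*The data carry little information about $l^*$.* Suppose that the rule succeeds with probability above $1/4$ under every $P$ satisfying (S10). Observe a Poisson process with intensity $\Lambda$, and apply the rule to $n$ of its points, chosen at random and in random order. Return the empty set if there are fewer than $n$ points. The total mass is at least $2n$, so this happens with probability at most $e^{-n/4}$, and $n$ is large when $c_0$ is small. Under the joint law of all the random choices, the event $\mathcal A=\{V_{l^*}\in\tilde D,\ |\tilde D|\le\sqrt q\}$ then has probability above $1/5$.

In a stratum $(r,u)$ with $u\ge1$, the cells $\{\delta=0\}$, $\{\delta=1,Z=1\}$ and $\{\delta=1,Z=0\}$ have masses $\lambda\bar\epsilon$, $\lambda$ and $\lambda(x_{ru}-1)$. The observed data are determined by the signs $\eta$, the counts of these cells, and the counts of the strata $(r,0)$. Given $(\eta,l^*)$, all these counts are independent. Only the third count in each stratum has a law that depends on $l^*$, and that law is $Q_+$ or $Q_-$.

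By Lemma 6, $Q_\pm=(1-e^{-k})Q^0+e^{-k}Q'_\pm$ for some probability measures $Q^0$ and $Q'_\pm$. We can therefore generate the data by marking each stratum with probability $e^{-k}$, independently of everything else, and drawing the third count from $Q^0$ in every unmarked stratum. Let $M$ be the number of marks.

Given $\eta$ and the marks, $l^*$ is uniform, and the law of $\tilde D$ depends on it only through $M$ signs. There are thus at most $2^M$ such laws. Under each of them, the probabilities of $\{V_l\in\tilde D,\ |\tilde D|\le\sqrt q\}$ sum over $l$ to at most $\sqrt q$. The conditional probability of $\mathcal A$ is therefore at most $2^M/\sqrt q$.

Finally, $EM\le RKe^{-k}\le e^{-5}\log q$. By Markov's inequality, for large $q_0$,
$$\Pr(\mathcal A)\le\Pr\big(M>\tfrac14\log_2q\big)+q^{-1/4}\le0.02+q^{-1/4}<1/5.$$
This is a contradiction. ∎

**Proof of Corollary 1.** We have $L\asymp\log G\asymp n^\alpha+n^\beta$. If $gm\kappa\le\max\{\alpha,\beta\}$, the levels in Theorems 1 and 2 are both of order $RL/n$. Otherwise, $\log(e+K/L)$ and $\log(e+RK/\log q)$ are both of order $\log n$. In either case, both levels are of order $\Delta_n^*$.

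The error probability in (2.5) is at most $C_0/G+e^{-n/12}$, which tends to zero. For large $n$, the size conditions of Theorem 2 hold and $m+1\le\sqrt q$. Under the distribution given by that theorem, $\tilde D\subseteq D(\theta\Delta)$ therefore implies $|\tilde D|\le\sqrt q$, which proves the negative assertion. ∎

**Proof of Proposition 1.** For probability tables, let $h(P,P')=|\sqrt P-\sqrt{P'}|$, with entrywise square roots. Taking marginals does not increase $h$, and $h^2$ is at most the Kullback–Leibler divergence. For the empirical distribution $\hat P$ on $d$ cells, Theorem I.3 of [22] states that $E\exp\{\lambda\,\mathrm{KL}(\hat P\|P)\}\le(1-\lambda/n)^{-(d-1)}$ for $0\le\lambda<n$. Taking $\lambda=n/2$ gives
$$P\{h^2(\hat P,P)>2(d+x)/n\}\le e^{-x}. \tag{S11}$$

*Stability of the index.* The map $z\mapsto(z_r^2/|z|)_r$ has derivative of norm at most 3. Applied to column $j$ of $\sqrt P$, it gives $(P_{rj}/\sqrt{w_j})_r$. When $P$ is replaced by $P'$, this table therefore changes by at most $3h$ in Euclidean norm. The table $(p_r\sqrt{w_j})$ also changes by at most $3h$, and each $\sqrt{p_r}$ changes by at most $h$. Under (C1), if $Rh^2\to0$, it follows that
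$$\sqrt{\chi^2(P')}=\{1+o(1)\}\sqrt{\chi^2(P)}+O(\sqrt R\,h), \tag{S12}$$
uniformly over the tables.

*Fully observed tables.* By (S11), a union bound and (2.7), the following hold with probability tending to one. All tables of $(\delta_l,U_k)$ have
$$h^2=O(\{N+\log(nG)\}/n)=o(n^{-\tau_\delta}).$$
By (S12) with two rows, $M_l\subseteq\hat M_l\subseteq\bar M_l$ for every $l$. Likewise, all tables of $(Y,U_k)$ have
$$Rh^2=O(R\{RN+\log(np)\}/n)=o(n^{-\tau}).$$

*Partially observed tables.* Fix $M_l\subseteq S\subseteq\bar M_l$. For a stratum $s$ of $S$, let $o_s=P(s,\delta_l=1)$. Assumption 3 and (C1) give $P(s)\le CN^{\bar m}o_s$. Let $\mu_s$ be the law of $V_l$ given $s$, which equals its law given $s$ and $\delta_l=1$. Let $\hat\mu_s$ be its complete-case estimate, taken to be any distribution if there are no complete cases.

Let $h_0$ be the distance between the empirical and true laws of $(Y,U^S,\delta_l,\delta_lV_l)$. The triangle inequality gives
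$$\sqrt{o_s}\,\big|\sqrt{\hat\mu_s}-\sqrt{\mu_s}\big|\le2\big|\sqrt{\hat o_s\hat\mu_s}-\sqrt{o_s\mu_s}\big|.$$
Hence the estimated and true tables of $(Y,V_l)$ are at distance
$$h\le h_0+\Big\{\sum_sP(s)\big|\sqrt{\hat\mu_s}-\sqrt{\mu_s}\big|^2\Big\}^{1/2}\le CN^{\bar m/2}h_0.$$
There are at most $q2^{\bar m}$ pairs $(l,S)$. By (S11) and (2.7), with probability tending to one they all satisfy
$$Rh^2=O\big(RN^{\bar m}\{RN^{\bar m+1}+\log(nq)\}/n\big)=o(n^{-\tau}).$$
By (S12), uniformly over all groups,
$$\widehat{APC}(Y,X)^{1/2}=\{1+o(1)\}\,APC(Y,X)^{1/2}+o(n^{-\tau/2}).$$
Both assertions follow. ∎
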